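# An adaptive stopping rule for stochastic approximation with an unknown stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation solves an unknown equation in $\mathbb R^n$ from noisy measurements. The stopping rule of Wada and Fujisaki guarantees mean square error at most $\alpha\|x_1-x^*\|^2+\beta$. For small $\beta$ it uses order $\operatorname{Tr}\Sigma/(\beta\mu_0^2)$ measurements, where $\Sigma$ is the noise covariance and $\mu_0>0$ is a known lower bound on the stability margin. We give a randomized sequential rule with the same guarantee. It requires a known matrix bound $\Sigma$ on the covariance, but allows $\mu_0=0$ and needs no growth constant. Under a sector condition with unknown margin $\mu\ge\mu_0$, its expected number of measurements is of order $\operatorname{Tr}\Sigma/(\beta\mu\max\{\mu_0,\mu/n\})$, up to an iterated logarithm in $\mu$ and an additive term polylogarithmic in $1/\beta$. For isotropic Gaussian noise and $\alpha$ below an absolute constant, no procedure improves this order in the worst case.

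*Keywords:* Stochastic approximation; Stopping rules; Randomized algorithms; Lower bounds

## 1. Introduction

The method of Robbins and Monro (1951) locates the root $x^*$ of a map $f:\mathbb R^n\to\mathbb R^n$ that can be evaluated only with noise. It underlies recursive identification, adaptive control and stochastic optimization, and its convergence is well understood (Kushner & Yin, 1997). A user must also decide when the current candidate is accurate enough.

Many stopping rules rest on limit theorems, so their guarantees are asymptotic in the tolerance (Sielken, 1973; Yin, 1990; Glynn & Whitt, 1992; Blanchet, Glynn, & Yang, 2026). Wada and Fujisaki (2015, Theorem 3) gave a finite-sample rule. They assume independent noise with covariance $\Sigma$, and known constants $\zeta>0$ and $\eta\in(0,1)$ such that

$$\Big\|\int_0^1\big(I-\zeta^{-1}\nabla f(x^*+t(x-x^*))\big)\,dt\Big\|\le1-\eta\qquad(x\ne x^*).\tag{1}$$

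For step sizes $1/(\eta\zeta(k_0+k))$ with $k_0\ge1/\eta-1$, they prove

$$\mathsf E\|x_{\bar k}-x^*\|^2\le\alpha\|x_1-x^*\|^2+\beta\tag{2}$$

whenever

$$\bar k\ge\max\Big\{\frac{k_0+1}{\sqrt\alpha},\ \frac{4\operatorname{Tr}\Sigma}{\beta\eta^2\zeta^2}\Big\}-k_0.\tag{3}$$

Later analyses of gradient and fixed-point iterations reduce the first term to order $\eta^{-1}\log(1/\alpha)$ (Stich, 2019; Shehu, 2026). Aolaritei, Lévy, Bach, and Jordan (2026) use the observed trajectory to stop stochastic gradient descent earlier than a worst-case bound would.

However, the margin $\eta\zeta$ in (3) is a property of the unknown map. Overestimating it invalidates the guarantee. Underestimating it by a factor $Q$ multiplies the second term by $Q^2$.

For scalar equations, the root can be bracketed without knowing the slope (Farrell, 1962; Yu, Banerjee, & Ritov, 2025). For contractions in Hilbert space, Shehu (2026) reports that no finite budget yields a distance certificate without information on the contraction factor. The count obtained there is quadratic in the inverse of the *certified* margin. We know of no earlier rule for $n\ge2$ that guarantees (2) without a known positive margin.

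In this paper, we construct such a rule and determine its cost. The user supplies a lower bound $\mu_0\ge0$ on the margin and a matrix bound on the noise covariance. If $f$ satisfies a sector condition with true margin $\mu$, the leading term of the expected count is, up to an iterated logarithm, of order

$$\frac{\operatorname{Tr}\Sigma}{\beta\mu^2}\,\min\Big\{\frac{\mu}{\mu_0},\,n\Big\}.$$

Thus the penalty $Q^2$ becomes $\min\{Q,n\}$, and knowing neither $\eta$ nor $\zeta$ costs a factor $n$. We prove a matching lower bound for isotropic Gaussian noise and small $\alpha$. The rule has no fixed budget, and it is specific to finite dimension.

The key step is to steer a weighted sum of measurements to a randomly drawn target, using only points near the candidate. If the root is far away, this fails with probability bounded away from zero.

Several ingredients are borrowed. Weighted sums of this kind are the accuracy certificates of Nemirovski, Onn, and Rothblum (2010); see also Lan, Nemirovski, and Shapiro (2012). Detecting a hidden direction with a random vector comes from eigenvalue estimation (Dixon, 1983; Kuczyński & Woźniakowski, 1992). The step sizes used to compute candidates follow Stich (2019). The search over guesses is a standard doubling scheme, and the lower bounds use sequential change of measure (e.g., Kaufmann, Cappé, & Garivier, 2016).

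Section 2 states the rule and the results. Section 3 gives examples, Section 4 contains the proofs, and Section 5 concludes.

## 2. An adaptive stopping rule for stochastic approximation

Consider the equation $f(x)=0$, where $f$ is Borel measurable and $x^*$ is a root. A measurement at $x$ returns $y=f(x)+\xi$. Auxiliary random draws are independent of the past. The first two assumptions describe what the user knows.

**Assumption 1.** For a known $\mu_0\ge0$ and all $x$,

$$\langle f(x),x-x^*\rangle\ge\mu_0\|x-x^*\|^2.\tag{4}$$

**Assumption 2.** Given the past and the current measurement point, $\xi$ has mean zero and covariance at most a known matrix $\Sigma\ne0$. We write $\sigma^2=\operatorname{Tr}\Sigma$.

The third assumption is used only to bound the number of measurements.

**Assumption 3.** There are unknown constants $\mu>0$ and $L$, with $\mu\ge\mu_0$, such that for all $x$,

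$$\langle f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\|f(x)\|^2\le L\langle f(x),x-x^*\rangle.\tag{5}$$

Condition (1) gives $\|x-x^*-f(x)/\zeta\|\le(1-\eta)\|x-x^*\|$. Hence it implies (5) with $\mu=\eta\zeta$ and $L=2\zeta$. In turn, (5) implies $\mu\|x-x^*\|\le\|f(x)\|\le L\|x-x^*\|$.

The rule takes an initial candidate $x_1$, tolerances $\alpha,\delta\in(0,1]$ and $\beta>0$, and an arbitrary reference value $\nu>0$ for the margin. It uses an absolute constant $D\ge100$, fixed in Section 4. It consists of *trials*, each of which computes a candidate and tests it with *probes*.

**Probe.** The inputs are a center $c$, a guessed margin $m>0$, a radius $r>0$ and a cap $b\in(0,1/2]$. Put $B=\sigma^2/(mr)^2$ and define

$$W_1=1,\qquad b_k=\min\Big\{b,\frac1{B\sqrt{W_k}}\Big\},\qquad w_k=b_kW_k,\qquad W_{k+1}=W_k-w_k.\tag{6}$$

Let $M$ be the first index with $W_{M+1}\le1/(Dn)$. Draw the target

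$$z_1\sim\mathcal N\big(0,\ 10^4B^{-1}(\Sigma+\sigma^2I/n)\big).$$

For $k=1,\dots,M$, take a measurement $y_k$ at $p_k$, where

$$p_k=c+\frac{4z_k}{mW_k},\qquad z_{k+1}=z_k-w_ky_k.\tag{7}$$

The probe *passes* if

$$\sum_{k=1}^M w_k\langle y_k,p_k-c\rangle\le Dmr^2,\qquad
\sum_{k=1}^M(w_k+Bw_k^2)\|p_k-c\|^2\le Dr^2,\qquad
\|z_{M+1}\|\le\frac{mr}{\sqrt n}.\tag{8}$$

**Trial $(i,l)$.** For integers $i\in\mathbb Z$ and $l\ge0$, put

$$m=2^{-i}\nu,\qquad K=\min\{n,\max\{1,m/\mu_0\}\},\qquad\rho^2=\frac{\beta}{8D^2K},\qquad B_0=\frac{\sigma^2}{m^2\rho^2},$$

$$\lambda=8+\Big\lceil\log\frac{(1+|i|)^2(1+l)^2}{\delta}\Big\rceil,\qquad T_{i,l}=2^l\lambda B_0.$$

Here $K=n$ if $\mu_0=0$. The trial has three steps.

1. Take a measurement $y$ at $x_1$ and set
$$R=\frac{\|y\|+10\sigma}{m},\qquad J=\lambda+\Big\lceil\log\Big(\frac1\alpha+\frac{R^2}{\rho^2}\Big)\Big\rceil,\qquad b=\frac{J\log(Dn)}{T_{i,l}}.$$
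If $b>1/2$, reject immediately.
2. Starting from $x_1$, run $x_{k+1}=x_k-(h_k/m)y_k$, with $y_k$ measured at $x_k$. Use $h_k=b$ for $\lceil J/b\rceil$ steps, and then the values $2/(2/b+t)$ for $t=1,\dots,\lceil B_0\rceil$. Project the last iterate onto the ball with center $x_1$ and radius $R$, and call the result $c$.
3. For $j=1,\dots,J$, run 25 probes with inputs $c,m,r_j,b$, where $r_j^2=\rho^2\max\{1,e^{j-\lambda}\}$. Accept if, for every $j\le J$, at most $5j$ of the first $25j$ probes fail.

**Stopping rule.** Run the trials with $T_{i,l}\ge1$ in nondecreasing order of $P_{i,l}=(1+l)^2T_{i,l}$. Stop at the first acceptance and return its center as $\hat x$. Let $N$ be the total number of measurements.

Throughout, write

$$d_1=\|x_1-x^*\|,\qquad\bar\mu=\max\{\mu_0,\mu/n\},\qquad S=\frac{\operatorname{Tr}\Sigma}{\beta\mu^2}.$$

**Theorem 4.** *There are absolute constants $D$ and $C$ such that the following hold.*

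*(i) Under Assumptions 1 and 2,*

$$\mathsf E\big[\|\hat x-x^*\|^2\,\mathbf 1\{N<\infty\}\big]\le\alpha\|x_1-x^*\|^2+\beta,\tag{9}$$

$$\mathsf P\big(N<\infty,\ \|\hat x-x^*\|^2>\beta\big)\le\delta.\tag{10}$$

*(ii) If Assumption 3 also holds, then the rule stops almost surely, and*

$$\mathsf EN\le C\,\frac{\operatorname{Tr}\Sigma}{\beta\mu\bar\mu}\,\ell+C\,\frac L\mu\,\Lambda^4,\tag{11}$$

*where*

$$\ell=\log\frac{2+|\log(\mu/\nu)|}{\delta},\qquad
\Lambda=\ell+\log\Big[\frac{nL}{\alpha\mu}\Big(S+\frac1S+\frac{d_1^2}\beta\Big)\Big].$$

With $\mu_0=0$, a single rule therefore achieves the guarantee (2) for every $f$ satisfying (1), whatever $\eta$ and $\zeta$ are. The additional guarantee (10) does not involve the initial distance.

If $\mu_0>0$, take $\nu=\mu_0$ and $\delta=1$. The first term of (11), divided by the a priori order $\operatorname{Tr}\Sigma/(\beta\mu_0^2)$, is then at most $C(\mu_0/\mu)\log(2+\log(\mu/\mu_0))$. This ratio is bounded, and it tends to zero as $\mu/\mu_0\to\infty$.

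When an a priori rule with count $\bar k(\alpha,\beta)$ applies, such as (3), its deterministic bound can be retained. Alternate measurements between the two rules, give each the tolerances $(\alpha/2,\beta/2)$, and return the first output. Adding the two error bounds gives (2), and at most $2\min\{N,\bar k(\alpha/2,\beta/2)\}$ measurements are used.

We next show that the first term of (11) has the right order. Let $\mathcal G$ consist of the smooth maps with symmetric Jacobian whose eigenvalues stay in a compact subset of $(0,\infty)\cap[\mu_0,\infty)$. The subset may depend on the map. Every map in $\mathcal G$ satisfies (1) with $\eta\zeta\ge\mu_0$. A *procedure* may choose its measurement points, stopping time and output adaptively and at random.

**Theorem 5.** *Let $\mu>0$, $\mu\ge\mu_0\ge0$ and $\tau>0$. Let $\mathsf E_\theta$ refer to the map $f(x)=\mu(x-\theta)$. There is an absolute constant $c_0>0$ such that the following hold.*

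*(a) Let $\alpha\le10^{-6}$. If a procedure satisfies (9) on $\mathcal G$ under independent $\mathcal N(0,\tau^2I)$ noise, then for some $\theta$ with $\|\theta-x_1\|^2\le10^8\beta$,*

$$\mathsf E_\theta N\ge c_0\,\frac{n\tau^2}{\beta\mu\bar\mu}.$$

*(b) Let $\delta\le1/4$. If a procedure satisfies (10) on $\mathcal G$ under the same noise, then for every $\theta$,*

$$\mathsf E_\theta N\ge c_0\,\frac{\tau^2\log(1/\delta)}{\beta\bar\mu^2}.$$

*(c) Let $\alpha\le10^{-6}$. Suppose a procedure satisfies (9) on $\mathcal G$ under every noise, possibly state dependent, with conditional mean zero and conditional second moment $\mathsf E\|\xi\|^2\le\tau^2$. Then, when $\theta=x_1$ and the noise is zero,*

$$\mathsf E_\theta N\ge c_0\,\frac{\tau^2}{\beta\bar\mu^2}.$$

Part (a) matches the first term of (11), up to the factor $\ell$, for every $n$ and every $\mu_0\in[0,\mu]$. Part (b) shows that the factor $\log(1/\delta)$ is also needed when $\mu_0\le\mu/n$.

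Part (c) explains why we assume a matrix bound. If only a scalar bound is known, Theorem 4 applies with $\Sigma=\tau^2I$, and its first term matches (c), up to $\ell$, when $\mu_0\le\mu/n$. When $\mu_0\ge\mu/n$, the bound in (c) already has the a priori order.

## 3. Examples

The following examples are analytical.

**Example 1.** Let $f(x)=\mu(x-\theta)$, with isotropic Gaussian noise and small $\alpha$. Suppose the user can certify only $\mu_0=\mu/Q$. The table lists leading terms as $\beta\to0$ in units of $S$, omitting constants and $\ell$.

| | General $Q$ | $n=10,\ Q=10^3$ | $\mu_0=0$ |
|---|---|---|---|
| A priori rule (3) | $Q^2$ | $10^6$ | not applicable |
| Theorem 4 | $\min\{Q,n\}$ | $10$ | $n$ |
| Lower bound, Theorem 5(a) | $\min\{Q,n\}$ | $10$ | $n$ |

**Example 2.** With the same noise, let $f(x)=x-\langle x,v\rangle v$ for an unknown unit vector $v$. Every multiple of $v$ is a root, so a small residual says nothing about the distance to a particular root.

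A probe detects this without knowing $v$. Indeed,

$$\langle z_{M+1},v\rangle=\langle z_1,v\rangle-\sum_kw_k\langle\xi_k,v\rangle$$

is a centered Gaussian variable with standard deviation at least $100mr/\sqrt n$. The last condition in (8) therefore holds with probability below $0.01$.

## 4. Proofs of the theorems

Statements about a probe or a trial are conditional on everything that precedes it. The letter $C$ denotes absolute constants. In Section 4.1, these do not depend on $D$.

### 4.1. Properties of a probe

We write $u=x^*-c$. Unmarked sums run over $k=1,\dots,M$.

**Lemma 6.** *The weights (6) satisfy*

$$\tfrac12\le\sum w_k\le1,\qquad\sum w_k^2\le\sum w_kb_k\le\frac2B,\qquad M\le2B+1+\frac{\log(Dn)}b.\tag{12}$$

**Proof.** First, $\sum w_k=1-W_{M+1}$. Next, $w_k\le b_k$, and

$$w_kb_k\le\frac{w_k}{B\sqrt{W_k}}\le\frac2B\big(\sqrt{W_k}-\sqrt{W_{k+1}}\big),$$

which telescopes. A step with $b_k=1/(B\sqrt{W_k})$ lowers $\sqrt{W_k}$ by at least $1/(2B)$, so there are at most $2B$ such steps. Every other step multiplies $W_k$ by $1-b\le e^{-b}$. ∎

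The next lemma makes no assumption on the growth of $f$ or the quality of the guess $m$.

**Lemma 7.** *Let Assumptions 1 and 2 hold, and let $K=\min\{n,\max\{1,m/\mu_0\}\}$. If $\|u\|^2\ge4D^2Kr^2$, then the probe passes with probability at most $0.6$.*

**Proof.** Put

$$A=\sum w_k\langle y_k,p_k-c\rangle,\qquad X=\sum w_k\langle\xi_k,p_k-c\rangle,\qquad Y=\sum w_k\langle\xi_k,u\rangle.$$

Since $\sum w_ky_k=z_1-z_{M+1}$, inequality (4) gives

$$\mu_0\sum w_k\|p_k-x^*\|^2\le\sum w_k\langle f(p_k),p_k-x^*\rangle=A-\langle z_1-z_{M+1},u\rangle-X+Y.\tag{13}$$

Define $v>0$ by $v^2=u^{\mathsf T}(\Sigma+\sigma^2I/n)u/B$. Then $v\ge mr\|u\|/\sqrt n$ and $\langle z_1,u\rangle\sim\mathcal N(0,10^4v^2)$. By (12), $\mathsf EY^2\le2v^2$, so $\mathsf P(|Y|>10v)\le0.02$.

Let $X'$ retain only those terms $k$ of $X$ for which $B\sum_{j\le k}w_j^2\|p_j-c\|^2\le Dr^2$. This condition is determined before the $k$th measurement. Hence

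$$\mathsf EX'^2\le\sigma^2Dr^2/B=Dm^2r^4,$$

and $\mathsf P(|X'|>Dmr^2)\le1/D\le0.01$.

Suppose that the probe passes and neither exceptional event occurs. Then $X=X'$ and $\langle z_{M+1},u\rangle\le v$. Moreover,

$$\sum w_k\|p_k-x^*\|^2\ge\sum w_k\big(\tfrac12\|u\|^2-\|p_k-c\|^2\big)\ge\tfrac14\|u\|^2-Dr^2\ge\tfrac18\|u\|^2.$$

Thus (13) yields

$$\langle z_1,u\rangle+\tfrac18\mu_0\|u\|^2\le2Dmr^2+11v.$$

If $K=n$, then $v\ge2Dmr^2$. If $K<n$, then $K\ge m/\mu_0$, so $\mu_0\|u\|^2/8\ge D^2mr^2/2\ge2Dmr^2$. In both cases $\langle z_1,u\rangle\le12v$, an event of probability below $0.55$. The probe therefore passes with probability at most $0.55+0.02+0.01<0.6$. ∎

**Lemma 8.** *Let Assumptions 2 and 3 hold. If $m\le\mu$, $4bL\le m$ and $\|u\|^2\le500r^2$, then the probe fails with probability at most $C/D$.*

**Proof.** By (5), for $0\le a\le1/L$,

$$\|x-x^*-af(x)\|^2\le\|x-x^*\|^2-a\langle f(x),x-x^*\rangle.\tag{14}$$

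Define $p_{M+1}$ by (7) as well, and put

$$e_k=p_k-x^*,\qquad E_k=\mathsf E\|e_k\|^2,\qquad G_k=\mathsf E\langle f(p_k),e_k\rangle,\qquad a_k=\frac{4b_k}m.$$

These expectations are finite by induction, and $G_k\ge mE_k$. The recursion (7) is equivalent to

$$(1-b_k)e_{k+1}=e_k-a_kf(p_k)+b_ku-a_k\xi_k.$$

Since $a_kG_k/2\ge2b_kE_k$, inequality (14) gives

$$\mathsf E\|e_k-a_kf(p_k)\|^2\le(1-b_k)^2E_k-a_kG_k/2.$$

By convexity, $\|q+b_ku\|^2\le\|q\|^2/(1-b_k)+b_k\|u\|^2$ for every vector $q$. Hence

$$(1-b_k)^2E_{k+1}\le(1-b_k)E_k-a_kG_k/2+b_k\|u\|^2+a_k^2\sigma^2.$$

Multiply by $W_k/(1-b_k)$ and use $1\le1/(1-b_k)\le2$ to obtain

$$W_{k+1}E_{k+1}+\frac{2w_k}mG_k\le W_kE_k+2w_k\|u\|^2+32w_kb_k\frac{\sigma^2}{m^2}.$$

We have $\mathsf E\|z_1\|^2=2\cdot10^4m^2r^2$, so $E_1\le Cr^2$. Summing and using (12) gives

$$\max_{k\le M+1}W_kE_k\le Cr^2,\qquad\sum w_kG_k\le Cmr^2.\tag{15}$$

We now bound the three statistics in (8), starting with the last. Since $\|p_k-c\|^2\le2\|e_k\|^2+2\|u\|^2$,

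$$\mathsf E\|z_{M+1}\|^2=\frac{m^2W_{M+1}^2}{16}\,\mathsf E\|p_{M+1}-c\|^2\le Cm^2r^2W_{M+1}\le\frac{Cm^2r^2}{Dn}.$$

By (12) and (15),

$$\sum w_kE_k\le Cr^2,\qquad B\sum w_k^2E_k=B\sum w_kb_kW_kE_k\le Cr^2.$$

So the second statistic has mean at most $Cr^2$. The first statistic is

$$A=\sum w_k\langle f(p_k),e_k\rangle+\sum w_k\langle\xi_k,e_k\rangle+\langle z_1-z_{M+1},u\rangle.$$

Its first term is nonnegative, with mean at most $Cmr^2$. Its second term has second moment at most $\sigma^2\sum w_k^2E_k\le Cm^2r^4$. Its third term has absolute mean at most $Cmr^2$. Thus $\mathsf E|A|\le Cmr^2$. Three applications of Markov's inequality finish the proof. ∎

With $C$ as in Lemma 8, we now fix $D\ge100$ so large that

$$\sum_{j\ge1}2^{25j}(C/D)^{5j}\le0.01.\tag{16}$$

### 4.2. Proof of Theorem 4

**Lengths of the trials.** Increasing $i$ by one halves $m$ and multiplies $B_0$ by at least two. Also, $\lambda\ge8$, and $\lambda$ changes by at most two when either index changes by one. Therefore

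$$T_{i+1,l}\ge1.6\,T_{i,l},\qquad T_{i,l+1}\le2.5\,T_{i,l},\qquad P_{i,l+1}\le10\,P_{i,l}.\tag{17}$$

For each $P$, only finitely many trials have $T_{i,l}\ge1$ and $P_{i,l}\le P$. The order of the trials is thus well defined, with ties broken arbitrarily. By (17), the values $T_{i,l}$ of these trials sum to at most

$$\sum_{l\ge0}\frac{P}{(1+l)^2}\cdot\frac1{1-1/1.6}\le5P.$$

Consider a trial with $T=T_{i,l}\ge1$ that is not rejected in Step 1. Then $J\le J/b\le T$, and

$$\sum_{j\le J}\frac{\sigma^2}{m^2r_j^2}\le(\lambda+1)B_0\le2T.$$

By Lemma 6, the trial uses at most

$$1+\lceil J/b\rceil+\lceil B_0\rceil+25\big(4T+J+J\log(Dn)/b\big)\le200T$$

measurements. All trials with $P_{i,l}\le P$ together therefore use at most $1000P$ measurements.

**Proof of (i).** Fix a trial that reaches Step 3, and condition on its first two steps. Let $d=\|c-x^*\|$, and suppose $d^2>\beta/2$. Let $\pi$ be the conditional probability of acceptance.

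We have

$$4D^2Kr_j^2=\tfrac\beta2\max\{1,e^{j-\lambda}\}.$$

Let $j\in[\lambda,J]$ be the largest index for which this quantity is at most $d^2$. By Lemma 7, each of the first $25j$ probes passes with conditional probability at most $0.6$. Acceptance requires a fraction $0.8$ of them to pass. The Azuma–Hoeffding inequality gives

$$\pi\le e^{-2(0.2)^2\cdot25j}=e^{-2j}\le e^{-\lambda}.$$

If $j<J$, then $d^2<(\beta/2)e^{j+1-\lambda}$, and so $d^2\pi\le\beta e^{-\lambda}$. If $j=J$, then $d^2\le2d_1^2+2R^2$ by the projection, while the definition of $J$ gives $\pi\le e^{-\lambda}\min\{\alpha,\beta/R^2\}$. In both cases,

$$d^2\pi\le2e^{-\lambda}(\alpha d_1^2+\beta).$$

The sum of $e^{-\lambda}$ over all trials is at most $\delta/4$. A union bound proves (10). Summing the last display over the trials gives

$$\mathsf E\big[\|\hat x-x^*\|^2\mathbf 1\{N<\infty\}\big]\le\tfrac12\beta+\tfrac12(\alpha d_1^2+\beta),$$

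which proves (9).

**Proof of (ii).** Put $\kappa=L/\mu$, and fix $i$ such that $\mu/2<m\le\mu$. Consider trial $(i,l)$. With probability at least $0.99$, the noise in Step 1 has norm at most $10\sigma$. On this event,

$$d_1\le R\le\frac{Ld_1+20\sigma}m,\qquad\frac{R^2}{\rho^2}\le Cn\Big(\frac{\kappa^2d_1^2}\beta+S\Big),$$

so $J\le C(\Lambda+\log(1+l))$. Hence there is an absolute constant $C_1\ge1$ such that

$$T_{i,l}\ge C_1\kappa\Lambda\big(\Lambda+\log(1+l)\big)\tag{18}$$

implies $4bL\le m$ on this event. In particular, $b\le1/4$. Condition (18) also implies $T_{i,l}\ge1$.

Assume (18), and condition on an outcome of Step 1 in this event. By (14), the iterates of Step 2 satisfy

$$\mathsf E\|x_{k+1}-x^*\|^2\le(1-h_k)\,\mathsf E\|x_k-x^*\|^2+h_k^2\sigma^2/m^2.$$

After the constant steps, the mean square error is at most $e^{-J}d_1^2+b\sigma^2/m^2$. After $t$ further steps, it is at most

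$$e^{-J}d_1^2+\frac{4\sigma^2}{m^2(2/b+t)}.$$

This follows by induction from $(1-2/s)\cdot4/(s-1)+4/s^2\le4/s$, which holds for $s\ge2$.

The projection does not increase the error, since $d_1\le R$. Also, $e^{-J}d_1^2\le\rho^2$. Hence $\mathsf E\|c-x^*\|^2\le5\rho^2$, and $\|c-x^*\|^2\le500\rho^2$ with probability at least $0.99$.

In that case Lemma 8 applies to every probe, because $r_j\ge\rho$. A union bound over $j$ and over sets of $5j$ failing probes, together with (16), shows that Step 3 rejects with probability at most $0.01$. Thus a trial satisfying (18) rejects with conditional probability at most $0.03$.

Let $l_0\ge0$ be the least integer such that (18) holds for all $l\ge l_0$. Since $T_{i,l}\ge2^lS$ and $\kappa/S\le e^\Lambda$, we have $l_0\le C\Lambda$.

If $l_0\ge1$, then (18) fails at $l_0-1$. By (17), $T_{i,l_0}\le C\kappa\Lambda^2$, so $P_{i,l_0}\le C\kappa\Lambda^4$. If $l_0=0$, then $K\le\mu/\bar\mu$ gives

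$$P_{i,0}=\lambda B_0\le C\ell\,\frac{\sigma^2}{\beta\mu\bar\mu}.$$

Finally, the probability that the $t$ trials $(i,l_0),\dots,(i,l_0+t-1)$ are all run and rejected is at most $0.03^t$. By (17) and the bound on the lengths,

$$\mathsf EN\le\sum_{t\ge0}0.03^t\cdot1000\cdot10^tP_{i,l_0}\le CP_{i,l_0}.$$

This proves (11). ∎

### 4.3. Proof of Theorem 5

Dividing the measurements by $\mu$, we may assume $\mu=1$. We also take $x_1=0$ and write $\gamma=\bar\mu\in[1/n,1]$. The following lemma moves the root by about $\varepsilon$, while changing the map only slightly, on average, at any fixed point.

**Lemma 9.** *Let $\theta\in\mathbb R^n$ and $\varepsilon>0$. For each unit vector $e$ there is a map $f_e(x)=x-\theta+\Delta_e(x)$ in $\mathcal G$ whose root is within $\varepsilon/4$ of $\theta+\varepsilon e$. If $e$ is uniform on the unit sphere, then for every $x$,*

$$\mathsf E\|\Delta_e(x)\|^2\le42\gamma^2\varepsilon^2.\tag{19}$$

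*If, in addition, $\gamma\le1/2$ and $\|x-\theta\|^2\ge12\gamma\varepsilon^2$, then*

$$\mathsf E\|\Delta_e(x)\|^2\le39\varepsilon^2/n^2.\tag{20}$$

**Proof.** Put $q=\theta+\varepsilon e$ and $\phi(t)=\max\{\varepsilon-(1-\gamma)t,0\}$. Define

$$\Phi(x)=\int_0^{\|x-q\|}\phi(t)\,dt,\qquad F(x)=\tfrac12\|x-\theta\|^2+\Phi(x).$$

Then

$$F(q+h)-F(q)=\frac\gamma2\|h\|^2+\varepsilon\langle e,h\rangle+\int_0^{\|h\|}\max\{\varepsilon,(1-\gamma)t\}\,dt.$$

The integrand is nondecreasing and at least $\varepsilon$. Thus $F$ is $\gamma$-strongly convex and has minimizer $q$.

Let $\psi$ be a smooth symmetric probability density supported in the centered ball of radius $\iota=\varepsilon/(64n)$. Put $\Delta_e=\nabla(\Phi*\psi)$. Then $f_e$ is the gradient of $\tilde F=\frac12\|\cdot-\theta\|^2+\Phi*\psi$.

The function $\tilde F$ differs from $F*\psi$ by a constant, so it is $\gamma$-strongly convex. Its Hessian is bounded, because $\Phi$ is $\varepsilon$-Lipschitz. Hence $f_e\in\mathcal G$. Since $|\tilde F-F|\le\varepsilon\iota$, its minimizer has squared distance at most $4\varepsilon\iota/\gamma\le\varepsilon^2/16$ from $q$.

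Let $z=x-\theta$ and $\chi=\langle z,e\rangle/\|z\|$, with $\chi=0$ if $z=0$. Put $t_0=(\varepsilon^2+\|z\|^2/2)^{1/2}$. Then

$$\|x-q\|^2=\varepsilon^2-2\varepsilon\|z\|\chi+\|z\|^2\ge t_0^2-2\varepsilon^2\chi^2.$$

As $t_0\ge\varepsilon$, this gives $\|x-q\|\ge t_0-2\varepsilon\chi^2$. The function $\phi$ is nonincreasing and 1-Lipschitz, so

$$\|\Delta_e(x)\|\le\phi(t_0)+2\varepsilon\chi^2+\iota.$$

Using $\mathsf E\chi^4\le3/n^2$, we obtain

$$\mathsf E\|\Delta_e(x)\|^2\le3\phi(t_0)^2+39\varepsilon^2/n^2.$$

The bound $\phi(t_0)\le\gamma\varepsilon$ gives (19). Under the additional conditions, $t_0^2\ge(1+6\gamma)\varepsilon^2\ge\varepsilon^2/(1-\gamma)^2$. Then $\phi(t_0)=0$, which gives (20). ∎

We compare two experiments. In both, $\theta$ has the same distribution, possibly a point mass, and $e$ is an independent uniform unit vector. The map is $x-\theta$ under $\mathsf P_0$ and $f_e$ under $\mathsf P_1$. Under $\mathsf P_0$, the vector $e$ is independent of $\theta$ and the whole run. Let

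$$\mathcal E=\{N<\infty,\ \|\hat x-\theta\|\le\varepsilon/4\}.$$

On $\mathcal E$, the output is at distance at least $\varepsilon/2$ from the root of $f_e$. That root has squared norm at most $2\|\theta\|^2+4\varepsilon^2$. If $\varepsilon^2=400\beta$, $\alpha\le10^{-6}$ and $\alpha\,\mathsf E\|\theta\|^2\le\beta$, then (9) and Markov's inequality give

$$\mathsf P_0(\{N<\infty\}\setminus\mathcal E)\le0.08,\qquad\mathsf P_1(\mathcal E)\le0.04.\tag{21}$$

**Proof of (a).** Take

$$\varepsilon^2=400\beta,\qquad H=10^{-6}\frac{n\tau^2}{\gamma\beta},\qquad\theta\sim\mathcal N(0,\tau^2I/H).$$

Then $\mathsf E\|\theta\|^2\le10^6\beta$, so (21) applies. Suppose that $\mathsf E_\theta N\le H/100$ whenever $\|\theta\|^2\le10^8\beta$. Two applications of Markov's inequality give $\mathsf P_0(N>H)\le0.02$. Hence the event $\mathcal E_H=\mathcal E\cap\{N\le H\}$ satisfies

$$\mathsf P_0(\mathcal E_H)\ge0.9,\qquad\mathsf P_1(\mathcal E_H)\le0.04.\tag{22}$$

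Truncate the procedure, or add dummy measurements, so that it takes exactly $\lfloor H\rfloor$ measurements. Under $\mathsf P_0$, each measurement reveals $\theta-\xi$. Given the procedure's random numbers and $k\le H$ measurements, $\theta$ is therefore Gaussian with covariance $\tau^2I/(H+k)\succeq\tau^2I/(2H)$.

For any point $x$ determined by these data, Anderson's inequality and the Chernoff bound give

$$\mathsf P_0\big(\|x-\theta\|^2\le12\gamma\varepsilon^2\big)\le\mathsf P\big(\chi_n^2\le0.0096\,n\big)\le0.027^{\,n/2}\le4^{-n},\tag{23}$$

where $\chi_n^2$ is a chi-square variable with $n$ degrees of freedom.

If $\gamma>1/2$, applying (23) to the output contradicts (22). If $\gamma\le1/2$, then (19), (20) and (23) show that each measurement point $x$ satisfies, under $\mathsf P_0$,

$$\mathsf E\|\Delta_e(x)\|^2\le39\varepsilon^2/n^2+42\gamma^2\varepsilon^24^{-n}\le50\varepsilon^2/n^2.$$

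By the chain rule, the relative entropy of $\mathsf P_0$ with respect to $\mathsf P_1$, for the truncated experiment including $\theta$ and $e$, is at most

$$\frac H{2\tau^2}\cdot\frac{50\varepsilon^2}{n^2}=\frac{0.01}{n\gamma}\le0.01.$$

By Pinsker's inequality, this also contradicts (22). Thus $\mathsf E_\theta N>H/100$ for some $\theta$ in the stated ball.

**Proof of (b) and (c).** Fix $\theta$. We may assume $\mathsf E_\theta N<\infty$. In both cases below, a measurement at $x$ has relative entropy at most $\|\Delta_e(x)\|^2/\tau^2$.

Apply the chain rule and data processing to the run stopped after $\min\{N,k\}$ measurements, and let $k\to\infty$. Together with (19), this gives

$$\mathrm{kl}\big(\mathsf P_0(\mathcal E),\mathsf P_1(\mathcal E)\big)\le\frac{42\gamma^2\varepsilon^2}{\tau^2}\,\mathsf E_\theta N,\tag{24}$$

where $\mathrm{kl}$ denotes the relative entropy between Bernoulli laws.

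For (b), the relative entropy of a Gaussian measurement is $\|\Delta_e(x)\|^2/(2\tau^2)$. Take $\varepsilon=4\sqrt\beta$. By (10), $\mathsf P_0(\mathcal E)\ge1-\delta$ and $\mathsf P_1(\mathcal E)\le\delta$. The left side of (24) is then at least $(1-2\delta)\log((1-\delta)/\delta)\ge\frac14\log(1/\delta)$, which proves (b).

For (c), take $\theta=0$ and $\varepsilon^2=400\beta$, with zero noise under $\mathsf P_0$. Under $\mathsf P_1$, write $\Delta=\Delta_e(x)$ and let

$$\xi=\begin{cases}-\Delta&\text{with probability }\tau^2/(\tau^2+\|\Delta\|^2),\\ \tau^2\Delta/\|\Delta\|^2&\text{otherwise.}\end{cases}$$

This noise has mean zero and second moment at most $\tau^2$. Its first value reproduces the measurement under $\mathsf P_0$, so the relative entropy is $\log(1+\|\Delta\|^2/\tau^2)\le\|\Delta\|^2/\tau^2$. By (21) and Pinsker's inequality, the left side of (24) is at least one. This proves (c). ∎

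## 5. Concluding remarks

Given a matrix bound on the noise covariance, the guarantee of Wada and Fujisaki can be obtained without knowing either constant in their condition on $f$. Underestimating the margin by a factor $Q$ costs a factor of order $\min\{Q,n\}$ in the leading term, up to an iterated logarithm. For isotropic Gaussian noise and small $\alpha$, this order cannot be improved.

The constants in the rule are large, and we have not optimized the second term of (11). We have also not determined the sharp count for each anisotropic $\Sigma$, or the exact role of the iterated logarithm in $\ell$. A factor of that kind is unavoidable in the related scalar problem of testing the sign of a mean (Farrell, 1964).
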